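# Copula Based Factorization in High Dimensions: A Sharp Hellinger Bound for Gaussian Dependence and a $d^{d/2}$ Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burda and Prokhorov proposed joining univariate infinite mixtures by a random Bernstein polynomial with Dirichlet process weights, as a way to carry Bayesian density estimation to higher dimensions. We study how far this is possible when the true copula is Gaussian. We give a log-determinant lower bound on the Hellinger distance from any nonsingular Gaussian copula to all mixtures of $N$ product densities. It is attained up to a lower order shift in $\log N$ and a vanishing additive term, neither of which depends on the dimension $d$ or the correlations. With $N=n+1$, the bound applies to the posterior expected error after $n$ observations, whatever the priors on the marginals, polynomial orders and concentration parameter.

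We then consider the normal density with correlations $-1/d$, the central kernel of Burda and Prokhorov's simulation design. Let $d\to\infty$ and $n^{2/d}/d\to a$. If $a<1$, the posterior is inconsistent. If $a>1$, it is consistent under Gaussian mixture marginals and geometric priors on the orders. The threshold is therefore $n=d^{d/2}e^{o(d)}$, for a density that a fitted normal model estimates consistently once $n\gg d^2$.

*JEL:* C11, C14, C63

*Keywords:* Bernstein copula; latent classes; posterior consistency; common information

## 1. Latent Class Links in Many Dimensions

Infinite mixture models let the data choose the number of latent classes. With a multivariate normal kernel, each class carries a covariance matrix, which becomes expensive as the dimension grows. Burda and Prokhorov (2013), henceforth BP, avoid this expense by giving each coordinate its own mixture. They link the coordinates through a multivariate version of the Bernstein prior of Petrone (1999). They state consistency theorems for fixed $d$ and report gains in simulations with $d\le4$.

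The saving has a cost. Given the Bernstein label, the coordinates are independent, so all dependence must be produced by variation between classes. The reach of the method then depends on how well a given number of product densities can approximate a dependent one.

In this paper, we answer that question for every Gaussian copula with nonsingular correlation matrix $\Omega$. Let $A_N$ be the best Hellinger affinity available to a mixture of $N$ arbitrary product densities. We define a function $E_\Omega$ by a minimization over two covariance matrices and prove that, for $L=\log N\ge9$,

$$E_\Omega(L)\le-2\log A_N\le E_\Omega\big(L-2\sqrt{L\log L}\big)+L^{-1/2}.\tag{1.1}$$

The left inequality holds for all $N$. No constant factor is lost, and the remainders involve neither $d$ nor $\Omega$.

Our main example comes from BP's Monte Carlo design, whose central kernel is normal with all correlations equal to $-1/d$. This dependence looks mild: the correlations vanish, and the Kullback-Leibler (K-L) divergence from independence is below $\frac12\log d$. Yet it takes $d^{d/2}e^{o(d)}$ classes to reproduce. We find the exact limiting error below this threshold and show that the same threshold governs the sample size needed by the posterior. If the product of the polynomial orders is capped at $n$, as the growth condition in BP's Corollary 4 would require, the necessary sample size rises to $d^{\,d}e^{-O(d)}$. These results do not conflict with consistency in fixed dimension.

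The closest literature concerns the common information of Wyner (1975). Liu, Courtade, Cuff, and Verdú (2017, Theorem 25) compute it for any Gaussian vector. Their value is the point at which $E_\Omega$ reaches zero. Sula and Gastpar (2019) solve a relaxed version for two Gaussian vectors, and our program is a $d$-variable relative of theirs in which the source covariance may also move.

Common information alone does not determine the number of classes needed at a given error. For instance, $d/2$ independent normal pairs with correlation $d^{-2/3}$ have common information of order $d^{1/3}$, although one class approximates them with vanishing error. Yu and Tan (2018) prove a strong converse under Rényi divergences, and Yu (2026) treats exact Gaussian simulation. Both concern rates for independent copies of a fixed pair. For a single vector, George, Hsieh, and Chitambar (2023) give general bounds in terms of smoothed information quantities. Li and El Gamal (2017) bound the label entropy needed for a log-concave density, with a gap of order $d^2$. To our knowledge, neither (1.1) nor the posterior threshold has been obtained before.

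Our lower bound uses the Gaussian Brascamp-Lieb inequality in the form given by Chen, Dafnis, and Paouris (2015). Liu, Courtade, Cuff, and Verdú (2016) used inequalities of this type for other strong converses. The upper bound uses Wyner's random covering, with an estimate in the style of Hayashi (2006).

Section 2 sets up the model. Section 3 proves (1.1), and Section 4 derives bounds for the posterior. Section 5 treats the Monte Carlo design, and Section 6 concludes. Auxiliary results are in the Technical Appendix.

## 2. Factorized Mixture Models

### 2.1. Setup

For densities $f,g$, write

$$A(f,g)=\int\sqrt{fg},\qquad d_H^2(f,g)=2-2A(f,g),\qquad \mathcal K(f;g)=\int f\log(f/g).$$

Let $\gamma_\Sigma$ be the $N(0,\Sigma)$ density, and let $\preceq$ be the positive semidefinite order. Let $\mathcal M_N$ be the set of mixtures of at most $N$ product densities on $\mathbb R^d$, and put

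$$A_N(f_0)=\sup_{f\in\mathcal M_N}A(f_0,f).$$

Throughout, $f_0$ has positive continuous marginal densities and a Gaussian copula with nonsingular correlation matrix $\Omega$. Transforming each coordinate to a standard normal preserves both $A$ and $\mathcal M_N$. Hence $A_N(f_0)=A_N(\gamma_\Omega)$.

### 2.2. The Bernstein Link

Let $f_1,\dots,f_d$ be univariate densities with distribution functions $F_s$, and let $\mathbf k=(k_1,\dots,k_d)$ be a vector of orders. The factorized density is

$$f(x)=\sum_{\mathbf j}w_{\mathbf j}\,q_{\mathbf j}(x),\qquad q_{\mathbf j}(x)=\prod_{s=1}^d\beta\big(F_s(x_s);j_s,k_s-j_s+1\big)f_s(x_s),\tag{2.1}$$

where $1\le j_s\le k_s$ and $\beta$ is the beta density. The $s$-th factor of $q_{\mathbf j}$ is the density of the $j_s$-th order statistic of $k_s$ draws from $f_s$. The weight $w_{\mathbf j}$ is the mass that a probability measure $P_c$ gives to the cell $\prod_s((j_s-1)/k_s,j_s/k_s]$.

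A *Bernstein-Dirichlet prior* gives $\xi=(\mathbf k,f_1,\dots,f_d,\alpha_c)$ an arbitrary distribution and takes $P_c\mid\xi\sim DP(\alpha_c,U)$, where $U$ is uniform on $[0,1]^d$. BP use $\alpha_c=1$ and Dirichlet process Gaussian mixtures for the $f_s$.

### 2.3. The Log-Determinant Program

For positive definite $\Sigma$ and $\Gamma$, let $D=\operatorname{diag}\Gamma$ and define

$$I(\Sigma,\Gamma)=\frac12\log\frac{\det\Sigma}{\det\Gamma},$$

$$J(\Sigma,\Gamma)=\mathcal K(\gamma_\Sigma;\gamma_\Omega)+\mathcal K(\gamma_\Gamma;\gamma_D)=\frac12\Big[\operatorname{tr}(\Omega^{-1}\Sigma)-d+\log\frac{\det\Omega\,\det D}{\det\Sigma\,\det\Gamma}\Big].$$

For $R\ge0$, set

$$E_\Omega(R)=\min\{J(\Sigma,\Gamma):0\prec\Gamma\preceq\Sigma,\ I(\Sigma,\Gamma)\le R\}.\tag{2.2}$$

One may read $\Sigma$ as a total covariance and $\Gamma$ as a within-class covariance. The objective charges for moving $\Sigma$ away from $\Omega$ and for leaving dependence within classes.

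The minimum is attained. A bound on $J$ confines $\Sigma$ to a compact set of positive definite matrices, and a bound on $I$ then does the same for $\Gamma\preceq\Sigma$.

## 3. Approximation by Latent Classes

### 3.1. The Lower Bound

**Theorem 1.** *(i) Let $\mu\in[0,1)$, let $\Sigma,\Gamma\succ0$, and put $D=\operatorname{diag}\Gamma$. Suppose that*

$$B:=\Omega^{-1}-(1-\mu)\Sigma^{-1}=(1+\mu)\Gamma^{-1}-D^{-1}\succeq0,\qquad\operatorname{tr}\big(B(\Sigma-\Gamma)\big)=0.\tag{3.1}$$

*Then, for every $N\ge1$,*

$$-2\log A_N(f_0)\ge J(\Sigma,\Gamma)+\mu\big(I(\Sigma,\Gamma)-\log N\big).$$

*(ii) For every $N\ge1$, $\ -2\log A_N(f_0)\ge E_\Omega(\log N)$.*

**Proof of Theorem 1:**

(i) Put $p=1+\mu$. Since $B\succeq0$, we have $\Gamma\preceq pD$. For a product density $q=\prod_sq_s$, apply Theorem 7 of the Technical Appendix to the functions $(q_s/\gamma_{D_{ss}})^{1/p}$. This gives

$$\int\gamma_\Gamma\,(q/\gamma_D)^{1/p}\le1.$$

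Let $f\in\mathcal M_N$ have weights $w_1,\dots,w_N$. Since $z\mapsto z^{1/p}$ is subadditive and concave,

$$\int\gamma_\Gamma\,(f/\gamma_D)^{1/p}\le\sum_jw_j^{1/p}\le N^{\mu/p}.\tag{3.2}$$

By (3.1), $\Omega^{-1}+D^{-1}=(1+\mu)\Gamma^{-1}+(1-\mu)\Sigma^{-1}$. Therefore

$$\gamma_\Omega\gamma_D=c^2\gamma_\Gamma^{1+\mu}\gamma_\Sigma^{1-\mu},\qquad c^4=\frac{(\det\Gamma)^{1+\mu}(\det\Sigma)^{1-\mu}}{\det\Omega\,\det D}.$$

Hölder's inequality and (3.2) yield

$$A(\gamma_\Omega,f)=c\int\Big[\gamma_\Gamma\,(f/\gamma_D)^{1/p}\Big]^{p/2}\gamma_\Sigma^{1-p/2}\le cN^{\mu/2}.$$

Finally, (3.1) gives $\operatorname{tr}(B\Sigma)=\operatorname{tr}(B\Gamma)=\mu d$, and so $\operatorname{tr}(\Omega^{-1}\Sigma)=d$. Hence $-2\log c=J+\mu I$, which proves (i).

(ii) Put $R=\log N$. We first show that every pair $0\prec\Gamma\preceq\Sigma$ satisfies

$$J+(I-R)_+\ge E_\Omega(R).\tag{3.3}$$

This is clear if $I\le R$. Otherwise, move $\Sigma$ along the segment toward $\Gamma$ until $I=R$. The sum $J+I$ depends on $\Sigma$ only through $\operatorname{tr}(\Omega^{-1}\Sigma)/2$, so it does not increase along the way. This proves (3.3).

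For $\eta>0$, let $h(y)=\eta\log(1+e^{y/\eta})$. Then $0<h'<1$ and

$$y_+\le h(y)\le yh'(y)+\eta\log2,\tag{3.4}$$

because $(h(y)-yh'(y))/\eta$ is the binary entropy of $h'(y)$.

Minimize $J+h(I-R)$ over $\Gamma\succ0$ and $G=\Sigma-\Gamma\succeq0$. A minimizer exists by the compactness argument of Section 2.3. Put $\mu=h'(I-R)$ at the minimizer.

In the variables $(\Gamma,G)$, twice the gradient with respect to $G$ is $B=\Omega^{-1}-(1-\mu)\Sigma^{-1}$. Optimality over the semidefinite cone gives $B\succeq0$ and $\operatorname{tr}(BG)=0$. Twice the gradient with respect to $\Gamma$ is $B+D^{-1}-(1+\mu)\Gamma^{-1}$, and it vanishes. Thus (3.1) holds. By (i), (3.4) and (3.3),

$$-2\log A_N(f_0)\ge J+\mu(I-R)\ge E_\Omega(R)-\eta\log2.$$

Let $\eta\to0$. $\square$

### 3.2. Attainability

**Theorem 2.** *For all $N\ge1$, $R\ge0$ and $t\in(0,1]$,*

$$-2\log A_N(f_0)\le E_\Omega(R)+t^{-1}\exp\{t^2R-t(\log N-R)\}.$$

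**Proof of Theorem 2:**

Let $(\Sigma,\Gamma)$ attain (2.2), and put $D=\operatorname{diag}\Gamma$. Draw $W_1,\dots,W_N$ independently from $N(0,\Sigma-\Gamma)$, and set

$$r=\frac1N\sum_j\gamma_\Gamma(\cdot-W_j),\qquad f=\frac1N\sum_j\gamma_D(\cdot-W_j)\in\mathcal M_N.$$

Jensen's inequality under $r$ gives

$$-2\log A(\gamma_\Omega,f)\le\mathcal K(r;\gamma_\Omega)+\mathcal K(r;f).$$

By joint convexity, $\mathcal K(r;f)\le\mathcal K(\gamma_\Gamma;\gamma_D)$. Since $\mathbb Er=\gamma_\Sigma$,

$$\mathbb E\,\mathcal K(r;\gamma_\Omega)=\mathbb E\,\mathcal K(r;\gamma_\Sigma)+\mathcal K(\gamma_\Sigma;\gamma_\Omega).$$

Lemma 8 bounds the first term on the right. The asserted bound therefore holds for the mean of $-2\log A(\gamma_\Omega,f)$, and hence for some realization. $\square$

Taking $t=\sqrt{(\log L)/L}$ and $R=L-2\sqrt{L\log L}$ completes the proof of (1.1).

## 4. Strong Consistency in Growing Dimension

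### 4.1. Lower Bounds for Arbitrary Marginal Priors

**Theorem 3.** *(i) Under any Bernstein-Dirichlet prior, and for every sample $x_1,\dots,x_n$ at which the posterior is defined,*

$$\mathbb E\big[A(f_0,f)\mid x_1,\dots,x_n\big]\le A_{n+1}(f_0)\le\exp\{-\tfrac12E_\Omega(\log(n+1))\}.$$

*(ii) Every density of the form (2.1), with any weights and any $f_s$, satisfies, for all $N\ge1$,*

$$A(f_0,f)\le A_N(f_0)+\Big(\frac{3^d\sqrt{k_1\cdots k_d}}{N}\Big)^{1/2}.$$

**Proof of Theorem 3:**

(i) Introduce the latent draws $y_1,\dots,y_n$ from $P_c$, and let $\mathbf j(y_i)$ be their cell labels. Given $\xi$, these draws and the data, $P_c$ is a Dirichlet process with parameter measure $\alpha_cU+\sum_i\delta_{y_i}$ (Ferguson, 1973). Since $\sum_{j=1}^k\beta(u;j,k-j+1)=k$, the conditional mean of $f$ is

$$\bar f=\frac{\alpha_c\prod_sf_s+\sum_{i=1}^nq_{\mathbf j(y_i)}}{\alpha_c+n}\in\mathcal M_{n+1}.\tag{4.1}$$

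The map $A(f_0,\cdot)$ is concave, so the conditional mean of $A(f_0,f)$ is at most $A(f_0,\bar f)\le A_{n+1}(f_0)$. Average over $\xi$ and the $y_i$, and apply Theorem 1.

(ii) We have $\beta(u;j,k-j+1)=k\Pr\{\mathrm{Bin}(k-1,u)=j-1\}$. For $|z|\le\pi$,

$$|1-u+ue^{iz}|\le\exp\{-2u(1-u)z^2/\pi^2\}.$$

For $k\ge2$, Fourier inversion therefore gives

$$\int_0^1\max_j\beta(u;j,k-j+1)\,du\le k\int_0^1\sqrt{\frac{\pi}{8(k-1)u(1-u)}}\,du\le3\sqrt k.$$

The final bound also holds for $k=1$. Hence $\int\max_{\mathbf j}q_{\mathbf j}\le3^d\sqrt{k_1\cdots k_d}$.

We now use Maurey's sampling argument (Pisier, 1981). Let $g\in\mathcal M_N$ be the average of $N$ components drawn independently with probabilities $w_{\mathbf j}$. Then

$$\mathbb E\,d_H^2(f,g)\le\mathbb E\int\frac{(g-f)^2}{f}\le\frac1N\int\frac{\sum_{\mathbf j}w_{\mathbf j}q_{\mathbf j}^2}{f}\le\frac1N\int\max_{\mathbf j}q_{\mathbf j}.$$

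The result follows from $|A(f_0,f)-A(f_0,g)|\le d_H(f,g)$. $\square$

Part (i) also covers the variant in BP's equation (2.4), where the link is placed inside the Gaussian mixture, provided the marginal mixing distribution is a product across coordinates. The components are again product densities.

A Monte Carlo estimate that averages (4.1) over $M$ states of a Markov chain lies in $\mathcal M_{M(n+1)}$, so Theorem 1 applies to it directly. We make no claim about the exact posterior mean.

### 4.2. Hellinger Consistency of the Bernstein-Gaussian Posterior

Let $\Pi^*$ be the Bernstein-Dirichlet prior with $\alpha_c=1$ and the following independent components for $s=1,\dots,d$:

$$\Pr(k_s=k)=2^{-k},\qquad f_s=\int N(\nu,\sigma^2)\,dP_s,\qquad P_s\mid\alpha_s\sim DP(\alpha_s,G_0).$$

Here $\alpha_s$ has a gamma distribution, and $G_0$ is a product of normal and inverse gamma distributions. All hyperparameters are fixed. This follows BP's specification, except for the geometric prior on the orders.

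**Theorem 4.** *Consider a sequence of problems with $n\to\infty$, in which $d$ and $\Omega$ may vary, and put $L=\log n$. Suppose that there are diagonal matrices $D$ and a constant $c\ge1$ such that*

$$d\le L^c,\qquad L^{-c}\,\mathrm{Id}\preceq D\preceq\Omega,\qquad\frac{L-I(\Omega,D)}{\sqrt{L\log L}}\to\infty.$$

*If the data are independent draws from $\gamma_\Omega$, then for every $\varepsilon>0$,*

$$\Pi^*\big(d_H(\gamma_\Omega,f)>\varepsilon\mid x_1,\dots,x_n\big)\to0\quad\text{in probability}.$$

**Proof of Theorem 4:**

We use the prior mass and testing scheme of Ghosal, Ghosh, and van der Vaart (2000), with a stick-breaking sieve as in Shen, Tokdar, and Ghosal (2013). Put

$$\delta=L^{-c-4},\qquad T=n\delta L,\qquad N=\lceil nL^{-2c-6}\rceil,\qquad k=\lceil L^{7c+15}\rceil.$$

All statements below are for large $n$. Constants $C$ depend only on $c$ and the hyperparameters.

*Step 1: a finite normal mixture.* Apply Lemma 8 with $(\Sigma,\Gamma)=(\Omega,D)$ and $t=\sqrt{(\log L)/L}$. Its bound tends to zero faster than every power of $1/L$. The probability that some center leaves $[-L,L]^d$ is at most $2Nde^{-L^2/2}\to0$. Since $d_H^2\le\mathcal K$, there are $z_1,\dots,z_N\in[-L,L]^d$ such that

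$$r=\frac1N\sum_i\gamma_D(\cdot-z_i)$$

has $d_H(\gamma_\Omega,r)$ smaller than every power of $1/L$.

Let $v=(\log(\gamma_\Omega/r))_+$. Since $\det\Omega\ge\det D$, we have $v(x)\le L^c\sum_s(L+|x_s|)^2$. The inequality $v\le(2+v)(1-e^{-v/2})$ and the Cauchy-Schwarz inequality give

$$\mathcal K(\gamma_\Omega;r)\le\|2+v\|_{L^2(\gamma_\Omega)}\,d_H(\gamma_\Omega,r)\le\delta/2.$$

*Step 2: prior mass.* Put $\tau_s^2=2kD_{ss}/\pi$, so that $1\le\tau_s^2\le k$. In the stick-breaking representation, let $\mathcal B$ be the following event.

- Every $k_s$ equals $k$, and every $\alpha_s$ lies in $[1,2]$.
- The first atom of each $P_s$ has weight at least $1-k^{-2}$ and satisfies $|\nu|\le k^{-2}$ and $|\sigma/\tau_s-1|\le k^{-2}$.
- For $i\le N$, the $i$-th atom of $P_c$ has weight in $[(1-1/k)/N,1/N]$ and lies in the cell with labels $j_s=1+\lfloor(k-1)\Phi(z_{is}/\tau_s)\rfloor$.

On $\mathcal B$, each of $f_s$, $F_s$ and $1-F_s$ is at least $1-k^{-2}$ times its counterpart for the first atom. Each order statistic density is therefore at least $(1-k^{-2})^k\ge1-1/k$ times the normal one. By Lemma 9,

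$$\log f(x)\ge\log r(x)-Ck^{-1/2}L^{3c/2}\sum_s(L+|x_s|)^3-de^{-L}+(d+1)\log(1-1/k).$$

Under $\gamma_\Omega$, the correction terms have mean $O(L^{-c-9/2})$. Thus $\mathcal K(\gamma_\Omega;f)\le\delta$ on $\mathcal B$.

The first two requirements have probability at least $2^{-dk}k^{-Cd}$. When $\alpha_c=1$, the first $N$ weights have joint density $\prod_i(1-p_1-\dots-p_{i-1})^{-1}\ge1$ on the simplex. The third requirement therefore has probability at least $k^{-dN}(kN)^{-N}$. Consequently,

$$-\log\Pi^*(\mathcal B)\le L^C+NL^{c+1}\le n\delta.$$

Let $\Lambda(f)=\prod_if(x_i)/\gamma_\Omega(x_i)$. On $\mathcal B$ we have $\mathbb E(-\log\Lambda)_+\le n\delta+1$, because $\mathbb E(\log\Lambda)_+\le\mathbb E\Lambda=1$. Apply Jensen's inequality to the prior conditioned on $\mathcal B$, and then Markov's inequality. With probability at least $1-2/L$,

$$\int\Lambda\,d\Pi^*\ge e^{-2T}.\tag{4.2}$$

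*Step 3: the sieve.* Choose $C_1$ with $\Pr(\alpha_s>C_1T)\le e^{-3T}$, and put $H=\lceil(4C_1+3)TL\rceil\le n$. Let $\mathcal F_n$ consist of the densities for which:

- every $k_s\le n$;
- each of the $d+1$ mixing measures has mass at most $n^{-2}$ beyond its first $H$ atoms;
- the first $H$ atoms of each $P_s$ satisfy $|\nu|\le n$ and $1/n\le\sigma^2\le e^n$.

For a process with concentration $\alpha$, the second requirement fails with probability

$$\Pr\{\mathrm{Poisson}(2\alpha L)\ge H\}\le e^{4\alpha L-H}.$$

Each order and each atom violates its restriction with probability at most $e^{-n/C}$. Since $T=o(n)$, it follows that $\Pi^*(\mathcal F_n^c)\le Cde^{-3T}$.

By its order statistic representation, the $s$-th factor in (2.1) is $k_s$-Lipschitz in $f_s$ for the $L^1$ norm. Truncate each mixing measure at $H$ atoms. Round the weights, means and log standard deviations to a grid of mesh $n^{-3}$, keeping the weights in the simplex. This changes each $f_s$ by $O(n^{-2})$ and changes $f$ by $O(d/n)$ in $L^1$.

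There are at most $n^d$ order vectors and $n^{dH}$ choices of labels. Hence $\mathcal F_n$ has an $L^1$ net of radius $o(1)$ whose log cardinality is at most $CdHL=O(n/L)$.

*Step 4: testing.* Reject if, for some $g$ in the net, the empirical frequency of $\{g>\gamma_\Omega\}$ exceeds its $\gamma_\Omega$-probability by $\varepsilon^2/4$. By Hoeffding's inequality, the size of this test tends to zero.

Suppose $f\in\mathcal F_n$ and $d_H(\gamma_\Omega,f)>\varepsilon$, so that $\|f-\gamma_\Omega\|_1>\varepsilon^2$. For the nearest $g$, the $f$-probability of $\{g>\gamma_\Omega\}$ exceeds its $\gamma_\Omega$-probability by at least $\varepsilon^2/2-o(1)$. The type II error is therefore at most $e^{-n\varepsilon^4/10}$.

By (4.2) and Fubini's theorem, the expected posterior mass of $\{d_H>\varepsilon\}$ is at most

$$o(1)+e^{2T}\big(e^{-n\varepsilon^4/10}+Cde^{-3T}\big)\to0.\qquad\square$$

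## 5. The Monte Carlo Design

BP simulate from an equally weighted mixture of five kernels. The central one is $\gamma_{\Omega_d}$, where

$$\Omega_d=(1+1/d)\,\mathrm{Id}-\mathbf 1\mathbf 1'/d.$$

Under this kernel the sum of the coordinates has variance one. Heuristically, a class with independent coordinates can respect this only if its variances are of order $1/d$, and about $d^{d/2}$ such classes are needed to cover the distribution. The next theorem makes this precise. Define

$$\Psi(a)=\Big(\frac{2\sqrt a}{1+a}\Big)^{1/2}\ \text{ for }0\le a\le1,\qquad\Psi(a)=1\ \text{ for }1<a\le\infty.$$

**Theorem 5.** *(i) For $d\ge2$ and $m\in[0,1)$, put*

$$R_d(m)=\frac{d-1}2\log\Big[(d+1)\,\frac{1-m}{1+m}\,\frac{d-1-m}{d-1+m}\Big].$$

*If $\log N\le R_d(m)$, then $A_N(\gamma_{\Omega_d})\le(1-m^2)^{1/4}$.*

*(ii) If $d\to\infty$ and $N^{2/d}/d\to a\in[0,\infty]$, then $A_N(\gamma_{\Omega_d})\to\Psi(a)$.*

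**Proof of Theorem 5:**

(i) Write $[b_1,b_2]$ for the symmetric matrix with eigenvalue $b_1$ on $\mathbf 1$ and $b_2$ on its orthogonal complement. Thus $\Omega_d=[1/d,(d+1)/d]$. Set

$$\mu=\frac m{d-1},\qquad\theta=\frac{1+m}{(1-m)d},$$

$$\Gamma=\big[\theta(1-m),\,\theta(1+\mu)\big],\qquad\Sigma=\Big[\frac{1+m}d,\,\frac{(1-\mu)(d+1)}d\Big].$$

Then $\operatorname{diag}\Gamma=\theta\,\mathrm{Id}$, and both expressions for $B$ in (3.1) equal $[d(m+\mu)/(1+m),\,0]$. Since $(\Sigma-\Gamma)\mathbf 1=0$, all conditions in (3.1) hold. Direct calculation gives

$$I(\Sigma,\Gamma)=R_d(m),\qquad J(\Sigma,\Gamma)=-\tfrac12\log(1-m^2)-\tfrac{d-1}2\log(1-\mu^2).\tag{5.1}$$

The claim follows from Theorem 1(i).

(ii) Fix $a'\in(0,1)$ and take $m=(1-a')/(1+a')$. Then

$$R_d(m)=\tfrac d2\log(a'd)+O(\log d),\qquad(1-m^2)^{1/4}=\Psi(a').$$

If $a'>a$, part (i) gives $\limsup A_N\le\Psi(a')$.

If $a'<a$, then $\log N-R_d(m)\ge\eta d$ eventually, for some $\eta>0$. Also $R_d(m)\ge0$ eventually, which is equivalent to $\Gamma\preceq\Sigma$. Apply Theorem 2 with $R=R_d(m)$ and $t=d^{-1/2}$. Its remainder is at most $\exp\{O(\log d)-\eta\sqrt d\}\to0$, and the last term in (5.1) tends to zero. Hence $\liminf A_N\ge\Psi(a')$.

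Continuity of $\Psi$ completes the proof. $\square$

Table 1 evaluates part (i) at $m=1/2$. The obstruction is negligible in the dimensions BP simulated and severe soon afterwards.

**Table 1.** Numbers of classes for which every mixture of products has $d_H(\gamma_{\Omega_d},f)>0.37$

| Dimensions | 4 | 10 | 20 | 50 |
|---|---|---|---|---|
| Classes | 1 | 209 | $6\times10^7$ | $8\times10^{29}$ |

**Corollary 6.** *Let $d\to\infty$ and $n=n_d$.*

*(i) Suppose $n^{2/d}/d\to a<1$. For any Bernstein-Dirichlet priors and any samples at which the posteriors are defined,*

$$\liminf\mathbb E\big[d_H^2(\gamma_{\Omega_d},f)\mid x_1,\dots,x_n\big]\ge2-2\Psi(a)>0.$$

*If $a=0$, which includes all sample sizes at most exponential in $d$, the limit is the maximal value $2$. In that case the corresponding lower limit for BP's full five-kernel density is at least $2-4/\sqrt5$.*

*(ii) Suppose $\liminf n^{2/d}/d>1$. Then the posterior under $\Pi^*$ is Hellinger consistent at $\gamma_{\Omega_d}$. The same holds at $\gamma_\Omega$ for every sequence of correlation matrices with $\Omega\succeq\mathrm{Id}/d$.*

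*(iii) Suppose $\limsup n^{1/d}/d<1/9$. Then the densities (2.1) with $k_1\cdots k_d\le n$ eventually stay at Hellinger distance at least a positive constant from $\gamma_{\Omega_d}$.*

**Proof of Corollary 6:**

(i) Combine Theorems 3(i) and 5(ii). The full design has the form $f^*=\frac15\gamma_{\Omega_d}+\frac45g$ for a density $g$, so

$$A(f^*,f)\le A(\gamma_{\Omega_d},f)/\sqrt5+2/\sqrt5.$$

Theorem 3(i) holds for every sample, including samples from $f^*$.

(ii) Apply Theorem 4 with $c=1$ and $D=\mathrm{Id}/d$. Since $\det\Omega\le1$, we have $I(\Omega,D)\le\frac d2\log d$. By assumption, $L\ge\frac d2\log d+\eta d$ eventually, for some $\eta>0$. If $L\le d\log d$, then $L-I\ge\eta d$ while $\sqrt{L\log L}=O(\sqrt d\log d)$. Otherwise $L-I\ge L/2$. The hypotheses hold in both cases.

(iii) Apply Theorem 3(ii) with $N=\lceil d\,3^d\sqrt n\rceil$. The remainder is at most $d^{-1/2}$, and $\limsup N^{2/d}/d<1$. Theorem 5 gives $\limsup A_N<1$. $\square$

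By (i) and (ii), BP's kernel is least favorable, up to a factor $e^{o(d)}$ in sample size, among normal densities whose correlation matrix has smallest eigenvalue at least $1/d$. For comparison, a normal density fitted by the sample covariance matrix has Hellinger error $O_P(d/\sqrt n)$.

## 6. Conclusions

For Gaussian copulas, a log-determinant program determines the best Hellinger approximation by latent classes with independent coordinates, up to remainders that are free of the dimension. A Dirichlet process link offers, in effect, at most $n+1$ such classes.

At the central kernel of BP's design, this produces the sample size threshold $d^{d/2}e^{o(d)}$. The Bernstein-Gaussian posterior with geometric priors on the orders attains it. No change in the priors on the marginals, orders or concentration parameter can lower it, so any further improvement must change the link or the Dirichlet process prior on its weights.

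## 7. Technical Appendix

The first result is the case of scalar blocks and equal exponents in Chen, Dafnis, and Paouris (2015, Theorem 1(i)).

**Theorem 7.** *Let $Y\sim N(0,\Gamma)$, and suppose $\Gamma\preceq p\operatorname{diag}\Gamma$ with $p\ge1$. For nonnegative measurable $g_1,\dots,g_d$,*

$$\mathbb E\prod_sg_s(Y_s)\le\prod_s\big(\mathbb E\,g_s(Y_s)^p\big)^{1/p}.$$

**Lemma 8.** *Let $0\prec\Gamma\preceq\Sigma$ and $I=I(\Sigma,\Gamma)$. Let $W_1,\dots,W_N$ be independent $N(0,\Sigma-\Gamma)$ vectors, and put $r=N^{-1}\sum_j\gamma_\Gamma(\cdot-W_j)$. For $t\in(0,1]$,*

$$\mathbb E\,\mathcal K(r;\gamma_\Sigma)\le t^{-1}\exp\{t^2I-t(\log N-I)\}.$$

**Proof of Lemma 8:**

Let $Z\sim N(0,\Gamma)$ be independent of the $W_j$. Put $X=W_1+Z$ and $\iota=\log(\gamma_\Gamma(Z)/\gamma_\Sigma(X))$. By symmetry, and by Jensen's inequality over $W_2,\dots,W_N$,

$$\mathbb E\,\mathcal K(r;\gamma_\Sigma)=\mathbb E\log\frac{r(X)}{\gamma_\Sigma(X)}\le\mathbb E\log(1+e^\iota/N)\le t^{-1}N^{-t}\,\mathbb Ee^{t\iota}.$$

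Change coordinates linearly so that $\Sigma=\mathrm{Id}$ and $\Gamma=\operatorname{diag}(\lambda_l)$, with $0<\lambda_l\le1$. Then $\iota-I=\frac12\sum_l(X_l^2-Z_l^2/\lambda_l)$. Factoring each difference of squares shows that this has the law of $\sum_l\sqrt{1-\lambda_l}\,U_lV_l$, where the $U_l,V_l$ are independent standard normals. Hence

$$\mathbb Ee^{t(\iota-I)}=\prod_l\big(1-t^2(1-\lambda_l)\big)^{-1/2}\le\prod_l\lambda_l^{-t^2/2}=e^{t^2I}.\qquad\square$$

**Lemma 9.** *Let $0<b\le1$ and let $k$ be a positive integer. Put $\tau^2=2kb/\pi$ and $\zeta=1/(\tau b)$. Suppose that*

$$\zeta L^3\le1,\qquad|z|\le L,\qquad|\nu|\le k^{-2},\qquad|\sigma/\tau-1|\le k^{-2}.$$

*Let $g$ be the density of the $j$-th order statistic of $k$ draws from $N(\nu,\sigma^2)$, where $j=1+\lfloor(k-1)\Phi(z/\tau)\rfloor$. There are absolute constants $C$ and $L_0$ such that, for $L\ge L_0$ and all $x$,*

$$\log g(x)\ge\log\gamma_b(x-z)-C\zeta(L+|x|)^3-e^{-L}.$$

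**Proof of Lemma 9:**

Up to an additive constant, $\ell=\log g$ equals $\ell_0((x-\nu)/\sigma)$, where

$$\ell_0(y)=(j-1)\log\Phi(y)+(k-j)\log\Phi(-y)-y^2/2.$$

The function $-(\log\Phi)''$ is smooth, takes values in $(0,1)$, and equals $2/\pi$ at zero. Therefore

$$-k\le\ell_0''<0,\qquad|\ell_0''(y)+2k/\pi|\le C(1+k|y|).$$

Since $L^3\le\tau\le\sqrt k$, it follows that

$$|\ell''(x)+1/b|\le C\zeta(1+|x|).$$

Next,

$$\ell_0'(y)=\frac{\Phi'(y)\,[\,j-1-(k-1)\Phi(y)\,]}{\Phi(y)\Phi(-y)}-y.$$

By the choice of $j$, this is bounded by an absolute constant at $y=z/\tau$. The point $(z-\nu)/\sigma$ is within $Ck^{-2}$ of $z/\tau$, so $|\ell'(z)|\le C/\tau\le C\zeta$. Taylor's theorem now gives

$$\Big|\ell(x)-\ell(z)+\frac{(x-z)^2}{2b}\Big|\le C\zeta(L+|x|)^3.\tag{7.1}$$

It remains to bound $\ell(z)$ from below. On $|x-z|\le L\sqrt b$, the right side of (7.1) is $O(\zeta L^3)$. Outside this interval, concavity gives $\ell(x)-\ell(z)\le-L|x-z|/(3\sqrt b)$ for large $L$. Hence

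$$e^{-\ell(z)}=\int e^{\ell(x)-\ell(z)}dx\le\sqrt{2\pi b}\,\big(e^{C\zeta L^3}+e^{-L}\big).$$

Combining this with (7.1) proves the lemma. $\square$
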